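\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Rrob}{R^{\mathrm{rob}}}

\title{Data-driven robust Markov decision processes with an arbitrary ambiguity set: performance limits relative to unrestricted learning}
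\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted Markov decision processes (MDPs) with known Lipschitz dynamics and costs, costs in $[0,1]$, effective horizon $H\ge2$, and a disturbance distribution observed through $N$ samples. A data-driven robust MDP selects its policy by robust dynamic programming over one ambiguity set, shared by all states and stages. We quantify what this restriction costs when the set may depend arbitrarily on the data and on the model. First, we construct an MDP with $m$-dimensional disturbances on which a simple rule has expected regret at most $H\log(2N)/N$, measured at the worst initial state, whereas every choice of ambiguity set has worst-case regret $\Omega(\min\{H,H^2N^{-1/m}\})$. For $m\ge3$ this matches, in $H$ and $N$, a recent upper bound of Ramani. Second, for a given initial distribution and $K\ge5$ disturbance values, we compare the best robust rule using $2N$ samples with the best unrestricted rule using $N$ samples. The largest gap between their minimax regrets, over all models and all classes of distributions, is $\min\{H,H^2\sqrt{\log(1+K/N)/N}\}$ up to universal constants. The upper bound is attained by randomly chosen singleton ambiguity sets, and it extends to dominated classes of distributions on totally bounded spaces.
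\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a system that evolves as $x_{t+1}=F(x_t,a_t,w_t)$ for $t=1,2,\ldots$, with states $x_t\in\X$, actions $a_t\in\A$, and independent disturbances $w_t\in\W$ of common distribution $\mu$. Given a cost function $c$ and a discount factor $\alpha\in(0,1)$, the value of a history-dependent randomized policy $\pi$ and the optimal value are
\[
J_\mu(\pi,x)\defeq\E^\pi\Big[\sum_{t\ge1}\alpha^{t-1}c(x_t,a_t,w_t)\,\Big|\,x_1=x\Big],\qquad J^*_\mu(x)\defeq\inf_\pi J_\mu(\pi,x).
\]
We call $\Reg_\mu(\pi,x)\defeq J_\mu(\pi,x)-J_\mu^*(x)$ the regret and $H\defeq1/(1-\alpha)$ the effective horizon. The decision-maker knows the \emph{model} $(\X,\A,\W,F,c,\alpha)$ of this Markov decision process (MDP), but sees $\mu$ only through $N$ independent samples.

A data-driven robust MDP (RMDP) converts the samples into an ambiguity set $\cP$ of disturbance distributions. It then returns a policy that is optimal against an adversary who picks a member of $\cP$ at every stage. Ramani \cite{ramani} takes $\cP$ to be a ball around the empirical distribution $\hat\mu^N$, and derives performance guarantees from axioms on the distance that defines the ball. For example, let $\W=[0,1]^m$ with $m\ge3$, let costs lie in $[0,1]$, and let $c$ and $F$ be $1$-Lipschitz. Theorem 6 and Section 3.4 of \cite{ramani} show that the policy $\hat\pi^N$ obtained from a Wasserstein ball satisfies
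\begin{equation}\label{eq:ramani}
\sup_{x\in\X}\Reg_\mu(\hat\pi^N,x)\le C_{m,\gamma}\,H^2N^{-1/m}\quad\text{with probability at least }1-\gamma.
\end{equation}

The axiomatic framework leaves the distance free. It therefore raises the question of how much can be gained by choosing the ambiguity set better, perhaps after inspecting the model. A minimax lower bound of the usual kind would only show that some models are hard for all methods. We ask a finer question: \emph{if a model can be learned quickly by some method, can it be learned about as quickly by an RMDP?}

\subsection{Contributions of this paper}
We compare unrestricted learning rules with \emph{robust rules}, whose output must be robust optimal for some ambiguity set. As in \cite{ramani}, one set serves all states and stages. It is otherwise arbitrary: it need not be a ball, shrink with $N$, or contain $\mu$. All results use the Lipschitz conditions of \cite{ramani} with costs in $[0,1]$, and the lower bounds assume $\alpha\ge1/2$. The answer depends on how the initial state is treated.

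{\bf 1. No ambiguity set improves the uniform rate, even on an easy model.} Theorem \ref{thm:uniform} gives a model, independent of $N$, on which a simple rule achieves $\E\sup_x\Reg_\mu\le H\log(2N)/N$ for every $\mu$. On the same model, every robust rule has $\sup_x\Reg_\mu\ge10^{-5}\min\{H,H^2N^{-1/m}\}$ for some $\mu$, with probability at least $1-e^{-2N/3}$. Thus \eqref{eq:ramani} has the best possible dependence on $H$ and $N$ among robust rules, and on this model the curse of dimensionality is caused by the method.

{\bf 2. From a given initial distribution, a tailored ambiguity set is nearly as good as any method.} Theorem \ref{thm:upper} applies to each model and each dominated class of distributions separately. For $\W\subseteq[0,1]^m$ and fixed $H$ and Lipschitz constants, a randomized robust rule with $2N$ samples matches the minimax regret of all $N$-sample rules up to an additive $O(\sqrt{m\log(2mN)/N})$.

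{\bf 3. The exact order of the remaining loss.} Suppose $|\W|=K\ge5$. Theorem \ref{thm:lower} and Corollary \ref{cor:price} show that the largest such additive gap, over models and classes of distributions, is
\[
\min\Big\{H,\ H^2\sqrt{\log(1+K/N)/N}\Big\}
\]
up to universal constants. The lower bound holds on a finite model where one fixed policy is arbitrarily close to optimal for the whole class. For the class of all distributions on $\W$ we prove a weaker separation, which has the right order when the target accuracy is a small constant fraction of $H$.

\subsection{Literature review}
Van Parys, Mohajerin Esfahani and Kuhn \cite{vanparys} and Sutter, Van Parys and Kuhn \cite{sutter} prove that distributionally robust optimization is optimal among data-driven procedures under a large-deviations criterion. Their adversary chooses one distribution once. The adversary of an RMDP chooses again at each stage, and our criterion is finite-sample regret, so the results do not conflict. Wagenmaker, Simchowitz and Jamieson \cite{wagenmaker} show that certainty equivalence is instance-optimal, after a burn-in, in smooth parametric problems. Theorem \ref{thm:upper} needs no parametric structure, but its guarantee is additive.

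Rates faster than \eqref{eq:ramani} are known under additional structure. In single-stage problems they are obtained from ambiguity sets too small to contain $\mu$ \cite{duchi,gao}. For MDPs, Zhou, Song and Y\"uksel \cite{zhou} obtain parametric rates under further regularity, and \cite{pla,wan} obtain nearly minimax rates in finite models with exogenous inputs. The closest lower bound that we know is due to Javeed and Milz \cite[Proposition 4.3]{javeed}. They exhibit an uncontrolled problem in which every disturbance law with $N$ atoms gives a uniform value error of order $N^{-1/m}$. Our bounds concern the regret of the selected policy, allow arbitrary sets of arbitrary laws, and hold on models that other rules learn quickly. We are not aware of earlier lower bounds with these features.

Several ingredients are borrowed. Our hard models use the identity between robust Bayes and maximum entropy of Gr\"unwald and Dawid \cite{gd}. The entropy argument in Theorem \ref{thm:upper} is the pinning lemma \cite{montanari,rt}, in the form used for de Finetti theorems in \cite{berta,bh}. We combine it with the classical add-one estimator and Wald's reduction to priors \cite{wald}. Jain, Koehler and Risteski \cite{jkr} proved that the pinning rate is optimal for binary spins. Our lower bound must also track the alphabet size and the horizon, and must defeat every ambiguity set. The distributions used for it combine the row-and-column equality protocol of Ambainis \cite{ambainis}, the pairing of a vector with its Hadamard transform from Aaronson's Forrelation problem \cite{aaronson}, and a birthday collision.

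\subsection{Notation and preliminaries}
The set of Borel probability measures on $Y$ is $\M(Y)$, and $\nu f\defeq\int f\,d\nu$. For a function $G$ of two variables, $G(q,q')\defeq\iint G\,dq\,dq'$. The set of deterministic stationary policies is $\Pi$. Logarithms are natural unless a base is shown, and $\KL$ is relative entropy. Subsets of $\mathbb R^m$ carry the Euclidean metric. Besides textbook facts from information theory and dynamic programming, we use two results.
\begin{itemize}
\item \emph{Minimax theorem} \cite{sion}. If $X$ and $Y$ are nonempty convex subsets of Hausdorff topological vector spaces, $X$ is compact, and $g$ is affine and continuous in each variable, then $\min_X\sup_Yg=\sup_Y\min_Xg$.
\item \emph{Vaaler's theorem} \cite{vaaler}. Every $j$-dimensional linear subspace of $\mathbb R^n$ meets $[-1,1]^n$ in a set of $j$-dimensional volume at least $2^j$.
\end{itemize}

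\section{The robust Markov decision model with an arbitrary ambiguity set}\label{sec:model}
The following conditions are Assumptions 1 and 6 of \cite{ramani}, with normalized costs.

\begin{assum}\label{as:model}
The spaces $\X$ and $\W$ are Borel spaces, $\A$ is a compact metric space, and all actions are available in all states. Moreover:
\begin{enumerate}[(a)]
\item $F$ and $c$ are continuous, and $0\le c\le1$.
\item In each of the variables $x$ and $w$, the function $c$ is $L_c$-Lipschitz and $F$ is $L_F$-Lipschitz.
\item $\alpha L_F<1$.
\end{enumerate}
\end{assum}
A finite model with costs in $[0,1]$ satisfies Assumption \ref{as:model} with $L_c=L_F=1$ under the discrete metrics. Put $L_J\defeq L_c/(1-\alpha L_F)$. For a nonempty $\cP\subseteq\M(\W)$, the robust Bellman equation is
\begin{equation}\label{eq:bellman}
v(x)=\min_{a\in\A}\ \sup_{\nu\in\cP}\int_\W\big(c(x,a,w)+\alpha v(F(x,a,w))\big)\,\nu(dw)\quad\forall x\in\X.
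\end{equation}
For bounded Lipschitz $v$, the supremum is lower semicontinuous in $a$, so the minimum is attained. The right-hand side is a contraction in the supremum norm, and it preserves the closed set of $L_J$-Lipschitz functions $\X\to[0,H]$. Hence \eqref{eq:bellman} has a unique bounded Lipschitz solution $\tilde J_\cP$, which is $L_J$-Lipschitz.

We call $\pi\in\Pi$ \emph{$\cP$-optimal} if $\pi(x)$ attains the minimum in \eqref{eq:bellman}, with $v=\tilde J_\cP$, for all $x$. This is the characterization of robust optimal policies in \cite[Theorem 1]{ramani}. For a singleton, $\tilde J_{\{\nu\}}=J^*_\nu$ and a $\{\nu\}$-optimal policy exists \cite[Chapter 4]{hl}.

\begin{defn}\label{def:rule}
An \emph{$N$-sample rule} maps the samples $w_1,\ldots,w_N$ and an independent random seed measurably to a policy $\hat\pi$. It is a \emph{robust rule} if each of its outputs is $\cP$-optimal for some nonempty $\cP\subseteq\M(\W)$.
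\end{defn}
Robust rules include the procedure of \cite{ramani} for every distance, every data-dependent radius and every way of breaking ties. They also include the empirical MDP, where $\cP=\{\hat\mu^N\}$, and every other rule that estimates $\mu$ by a distribution and then optimizes.

For an initial distribution $\rho\in\M(\X)$ and a nonempty class $\cD\subseteq\M(\W)$, the minimax regret is
\begin{equation}\label{eq:minimax}
R_N\defeq\inf_{N\text{-sample rules}}\ \sup_{\mu\in\cD}\ \E_\mu\int_\X\Reg_\mu(\hat\pi,x)\,\rho(dx).
\end{equation}
We write $\Rrob_N$ for the same infimum over robust rules. In both cases the rule may depend on the model, on $\rho$ and on $\cD$. Clearly $R_N\le\Rrob_N\le H$ and $R_N\le R_0$.

\section{Data-driven performance limits}\label{sec:limits}
Section \ref{sec:uniform} treats guarantees that hold for all initial states at once. Sections \ref{sec:upper} and \ref{sec:lower} treat a given initial distribution. The theorems are proved in Appendix \ref{app:limits}.

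\subsection{Regret uniformly over initial states}\label{sec:uniform}
\begin{thm}\label{thm:uniform}
Fix $m\ge1$, $\alpha\in[1/2,1)$ and $\eta\in(0,1]$. There is a model with $\W=[0,1]^m$ that satisfies Assumption \ref{as:model} with $L_c=L_F=1$ and has the following properties.
\begin{enumerate}[(a)]
\item One policy in $\Pi$ has regret at most $\eta$ for all $\mu\in\M(\W)$ and $x\in\X$.
\item For every $N\ge1$, some $N$-sample rule with outputs in $\Pi$ satisfies
\[
\E_\mu\sup_{x\in\X}\Reg_\mu(\hat\pi,x)\le\frac{H\log(2N)}N\quad\forall\mu\in\M(\W).
\]
\item For every $N\ge1$ and every robust $N$-sample rule, there is a $\mu\in\M(\W)$ such that
\[
\mathbb P_\mu\Big[\sup_{x\in\X}\Reg_\mu(\hat\pi,x)\ge10^{-5}\min\{H,\,H^2N^{-1/m}\}\Big]\ge1-e^{-2N/3}.
\]
\end{enumerate}
\end{thm}

To express this as a sample complexity, fix an accuracy $\delta<10^{-5}H$ and confidence $2/3$. Every robust rule needs at least $(10^{-5}H^2/\delta)^m$ samples. By Markov's inequality, the rule in part (b) needs $O((H/\delta)\log(H/\delta))$ samples in every dimension.

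The mechanism is as follows. The state specifies a test function $f$. The decision-maker can announce a forecast $a$ of $\mu f$ and pay the quadratic score $a^2-2af(w_1)$, whose smallest expected value is $-(\mu f)^2$. Alternatively, for a tiny fee, the decision-maker can pay $-f(w_1)f(w_2)$. This has expected value $-(\mu f)^2$ and requires no knowledge of $\mu$. A robust planner never pays the fee, because the forecast suited to the least favorable mixture of members of $\cP$ appears at least as good and is free. A robust rule is therefore forced to estimate $\mu f$ for all test functions simultaneously.

The state space of this model is a countable union of rectangles, and the state at which the rule fails depends on the data. The next result shows that such a dependence is needed for a gap of this size.

\subsection{Regret from a given initial distribution}\label{sec:upper}
A class $\cD$ is \emph{dominated} if its members have densities with respect to one $\sigma$-finite measure. This is automatic when $\W$ is countable.

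\begin{thm}\label{thm:upper}
Suppose Assumption \ref{as:model} holds, $\cD$ is dominated, and $\rho\in\M(\X)$. Suppose every point of $\W$ is within distance $r\ge0$ of a set $Z\subseteq\W$ with $K$ elements. Then, for all integers $N\ge0$ and $N'\ge1$,
\[
\Rrob_{N+N'}\le R_N+H^2\sqrt{\frac1{N'}\log\frac{N+K}{N+1}}+2HL_Jr.
\]
The bound still holds if the robust rules are required to use singleton ambiguity sets.
\end{thm}

\begin{cor}\label{cor:cube}
Suppose Assumption \ref{as:model} holds, $\cD$ is dominated, and $\W\subseteq[0,1]^m$. For every $\rho$ and $N\ge1$,
\[
\Rrob_{2N}\le R_N+H^2\sqrt{m\log(mN)/N}+2HL_J/N.
\]
\end{cor}
\begin{proof}
Divide $[0,1]^m$ into $(mN)^m$ equal cubes, and choose a point of $\W$ in each cube that meets $\W$. Theorem \ref{thm:upper} applies with $r=1/N$ and $K\le(mN)^m$, and $(N+K)/(N+1)\le K$.
\end{proof}

In this setting, if any method achieves regret $O(N^{-s})$ on a given model with $s<1/2$, then so does a robust rule. The robust rule is randomized and is obtained nonconstructively. Its ambiguity set need not contain $\mu$, so we do not claim the upper confidence bound of \cite[Theorem 5]{ramani} for it.

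\subsection{A matching lower bound}\label{sec:lower}
Let $|\W|=K$, and define
\begin{equation}\label{eq:eps}
\varepsilon_N\defeq\min\Big\{1,\ H\sqrt{\log(1+K/N)/N}\Big\}.
\end{equation}

\begin{thm}\label{thm:lower}
There is a universal constant $c_0>0$ such that the following hold for all $K\ge5$, $N\ge1$ and $\alpha\in[1/2,1)$. In both parts the model is finite, $|\W|=K$, and $\rho$ is a point mass.
\begin{enumerate}[(a)]
\item For every $\eta>0$, there are a model and a class $\cD$ such that $R_0\le\eta$ and $\Rrob_N\ge c_0H\varepsilon_N$.
\item For every $\kappa\in(0,1]$, there are a model and a number $\delta\ge c_0\kappa H\varepsilon_N^2$ such that, with $\cD=\M(\W)$, we have $R_0\le\kappa\delta$ and $\Rrob_N\ge\delta$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:price}
Fix $K\ge5$, $N\ge1$ and $\alpha\in[1/2,1)$. Then
\[
\tfrac12c_0H\varepsilon_N\le\sup\big(\Rrob_{2N}-R_N\big)\le H\varepsilon_N,
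\]
where the supremum is over all models with $|\W|=K$ and discount factor $\alpha$ that satisfy Assumption \ref{as:model}, all $\rho$, and all $\cD$.
\end{cor}
\begin{proof}
For the upper bound, use $\Rrob_{2N}\le H$ and Theorem \ref{thm:upper} with $r=0$ and $N'=N$. For the lower bound, apply Theorem \ref{thm:lower}(a) with $2N$ samples, note that $\varepsilon_{2N}\ge\varepsilon_N/2$, and let $\eta\to0$.
\end{proof}

Part (b) of Theorem \ref{thm:lower} shows that a separation persists when nothing is known about $\mu$. For example, take $\kappa=1/2$, $K\ge H^4$ and $N=\lfloor H^2\log K\rfloor$, so that $\varepsilon_N$ is bounded below by a universal constant. The accuracy $3\delta/4$ is then of order $H$, and it is achieved with no samples. Robust rules need more than $N$ samples to achieve it. By Theorem \ref{thm:upper}, $O(H^2\log K)$ samples suffice for them.

\section{Models and distributions behind Theorem \ref{thm:lower}}\label{sec:tools}
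Theorem \ref{thm:lower} rests on two lemmas, which are proved in Appendix \ref{app:tools}. The first generalizes the forecasting game of Section \ref{sec:uniform}. A distinguished action $\star$ is scored on two consecutive blocks of disturbances, and every other action is scored on one block.

\begin{lem}\label{lem:model}
Let $\W$ be finite, $T\ge1$, $\B\defeq\W^T$, $G:\B\times\B\to[-1,1]$ and $\eta_0\in(0,1]$. Let $\cC\subseteq\M(\B)\times\mathbb R$ be nonempty and convex, and suppose $e\le G(q,q)$ for all $(q,e)\in\cC$. Put $\Lambda\defeq\alpha^{2T}H/10$. There is a finite model with costs in $[0,1]$, a state $x_1$, and action set $\cF_0\cup\{\star\}$, where $\cF_0$ consists of real functions on $\B$, such that the following hold.
\begin{enumerate}[(a)]
\item $qf\ge e$ for all $f\in\cF_0$ and $(q,e)\in\cC$.
\item For all $\pi\in\Pi$ and $\mu\in\M(\W)$,
\[
J_\mu(\pi,x_1)=5\Lambda+\Lambda\cdot\begin{cases}\mu^{\otimes T}f&\text{if }\pi(x_1)=f\in\cF_0,\\ G(\mu^{\otimes T},\mu^{\otimes T})+\eta_0&\text{if }\pi(x_1)=\star.\end{cases}
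\]
\item For every nonempty $\cP\subseteq\M(\W)$, no $\cP$-optimal policy plays $\star$ at $x_1$.
\end{enumerate}
\end{lem}

The second lemma supplies distributions that are easier to compare than to learn. Two short blocks of samples carry a measurable signal about the inner product of their parameters, while $N$ samples leave the parameter uncertain. On $\mathbb R^D$ we use the normalized inner product $\langle\theta,\theta'\rangle\defeq D^{-1}\sum_i\theta_i\theta'_i$, and we write $|\theta|^2\defeq\langle\theta,\theta\rangle$.

\begin{lem}\label{lem:family}
Let $|\W|=K\ge5$, and let $N,h\ge1$ be integers. There are a convex body $\Theta\subseteq\mathbb R^D$, a continuous family $\{\mu_\theta\}_{\theta\in\Theta}\subseteq\M(\W)$, a function $\Gamma:\W^h\times\W^h\to[-1,1]$, and a number $\lambda$ with
\[
\tfrac1{64}\min\Big\{1,\ h\sqrt{\log(1+K/N)/N}\Big\}\le\lambda\le1,
\]
such that the following hold.
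\begin{enumerate}[(a)]
\item $\Gamma(\mu_\theta^{\otimes h},\mu_{\theta'}^{\otimes h})=\lambda\langle\theta,\theta'\rangle$ for all $\theta,\theta'\in\Theta$.
\item If $\theta$ is uniform on $\Theta$ and $w_1,\ldots,w_N$ are independent samples from $\mu_\theta$, then
\[
\E\big|\theta-\E[\theta\mid w_1,\ldots,w_N]\big|^2\ge1/500.
\]
\end{enumerate}
\end{lem}

\section{Conclusions}
We measured how far data-driven RMDPs can be improved by redesigning the ambiguity set. For guarantees that are uniform in the initial state, the rate \eqref{eq:ramani} cannot be improved in $H$ or $N$, even on a model that is learnable at rate $\log N/N$. For a given initial distribution and a dominated class, a tailored robust rule with twice as many samples loses only an additive term. We determined the worst-case order of that term for finite disturbance spaces.

We leave three questions open. The first is whether $\varepsilon_N^2$ can be replaced by $\varepsilon_N$ in Theorem \ref{thm:lower}(b). The second is whether domination can be removed from Theorem \ref{thm:upper}. The third is what happens for ambiguity sets that vary with the state or the stage, which our lower bounds do not cover.

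\begin{thebibliography}{99}\small
\bibitem{aaronson} S. Aaronson. BQP and the polynomial hierarchy. In \emph{Proc. STOC}, 2010.
\bibitem{ambainis} A. Ambainis. Communication complexity in a 3-computer model. \emph{Algorithmica}, 16, 1996.
\bibitem{berta} M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.
\bibitem{bh} F. G. S. L. Brand\~ao and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. \emph{Comm. Math. Phys.}, 353, 2017.
\bibitem{duchi} J. C. Duchi, P. W. Glynn, and H. Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. \emph{Math. Oper. Res.}, 46, 2021.
\bibitem{gao} R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. \emph{Oper. Res.}, 71, 2023.
\bibitem{gd} P. D. Gr\"unwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Ann. Statist.}, 32, 2004.
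\bibitem{hl} O. Hern\'andez-Lerma and J. B. Lasserre. \emph{Discrete-Time Markov Control Processes: Basic Optimality Criteria}. Springer, 1996.
\bibitem{jkr} V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. In \emph{Proc. STOC}, 2019.
\bibitem{javeed} A. Javeed and J. Milz. Sampling error in time-discretized stochastic optimal control. arXiv:2611.31632.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.
\bibitem{pla} C. Pla, H. Richard, M. Abeille, and V. Perchet. Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
\bibitem{rt} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{Proc. SODA}, 2012.
\bibitem{ramani} S. Ramani. Data-driven robust Markov decision processes on Borel spaces: performance guarantees via an axiomatic approach. arXiv:2603.08979.
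\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem{sutter} T. Sutter, B. P. G. Van Parys, and D. Kuhn. A general framework for optimal data-driven optimization. arXiv:2010.06606.
\bibitem{vaaler} J. D. Vaaler. A geometric inequality with applications to linear forms. \emph{Pacific J. Math.}, 83, 1979.
\bibitem{vanparys} B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. \emph{Management Sci.}, 67, 2021.
\bibitem{wagenmaker} A. Wagenmaker, M. Simchowitz, and K. Jamieson. Task-optimal exploration in linear dynamical systems. arXiv:2102.05214.
\bibitem{wald} A. Wald. \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem{wan} J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.
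\bibitem{zhou} Y. Zhou, Y. Song, and S. Y\"uksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116.
\end{thebibliography}

\appendix
\section{List of notations}
\begin{center}
\begin{tabular}{l|l|l}
Notation & Description & Reference\\\hline
$H$, $\Reg_\mu$ & Effective horizon and regret & Section \ref{sec:intro}\\
$\tilde J_\cP$, $L_J$ & Robust optimal value function and its Lipschitz bound & Section \ref{sec:model}\\
$R_N$, $\Rrob_N$ & Minimax regret of all rules and of robust rules & \eqref{eq:minimax}\\
$\varepsilon_N$ & Normalized loss of robust rules & \eqref{eq:eps}\\
$\mu_\theta$, $\Gamma$, $\lambda$ & Hard family, comparison function and its strength & Lemma \ref{lem:family}
\end{tabular}
\end{center}

\section{Proofs for Section \ref{sec:limits}}\label{app:limits}
\subsection{Proofs for Section \ref{sec:uniform}}
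\begin{proof}[Proof of Theorem \ref{thm:uniform}]
\emph{The model.} For $k\ge1$, let $Z_k$ be the set of centers of the $k^m$ equal subcubes of $[0,1]^m$. For $z\in Z_k$ and $\sigma\in\{\pm1\}^{Z_k}$, put
\[
\varphi_{k,z}(w)\defeq(1-2k\|w-z\|)_+,\qquad f_{k,\sigma}\defeq\sum_{z\in Z_k}\sigma_z\varphi_{k,z}.
\]
For fixed $k$, the functions $\varphi_{k,z}$ are positive on disjoint balls. Hence $|f_{k,\sigma}|\le1$, $f_{k,\sigma}$ is $2k$-Lipschitz, and $f_{k,\sigma}(z)=\sigma_z$. Let
\[
r_k\defeq\tfrac18\min\{1/k,1/H\},\qquad\eta_k\defeq\eta\,2^{-k^{m+1}}/H.
\]
A state is a tuple $(k,\sigma,j,u,y)$ with phase $j\in\{1,2\}$, $|u|\le r_k$ and $|y|\le1/2$. Two states with the same label $(k,\sigma,j)$ are at distance $|u-\bar u|+|y-\bar y|$, and all other pairs are at distance $2$. This makes $\X$ a complete separable metric space. Let $\A\defeq[-1,1]\cup\{\star\}$ with $\star$ isolated, and let $c\defeq1/2+y$. The pair $(k,\sigma)$ never changes, and the phase alternates. Writing $f=f_{k,\sigma}$, the remaining coordinates move to
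\[
(u',y')=\begin{cases}
\big(0,\ \alpha y+\alpha r_k(a^2-2af(w))\big)&\text{if }j=1,\ a\in[-1,1],\\
\big(r_kf(w),\ \alpha y+\alpha r_k\eta_k\big)&\text{if }j=1,\ a=\star,\\
\big(0,\ \alpha y-uf(w)\big)&\text{if }j=2.
\end{cases}
\]
Since $|y'-\alpha y|\le3r_k\le(1-\alpha)/2$, the next state lies in $\X$. The functions $c$ and $F$ are continuous and $1$-Lipschitz in the state. In $w$, the function $F$ has Lipschitz constant at most $4kr_k\le1$. So Assumption \ref{as:model} holds with $L_c=L_F=1$.

\emph{The robust optimal policies.} Fix $\cP$ and $(k,\sigma)$. Let $I$ be the smallest closed interval that contains $\{\nu f:\nu\in\cP\}$, and define
\[
S(a)\defeq\max_{s\in I}(a^2-2as)\ \text{ for }a\in[-1,1],\qquad
S(\star)\defeq\eta_k+\sup_{\nu\in\cP}\int\max_{s\in I}\big(-sf(w)\big)\,\nu(dw).
\]
Let $t$ be the point of $I$ nearest to $0$. Then $ts\ge t^2$ for all $s\in I$, so $S(t)=-t^2$. Taking $s=t$ in the two maxima gives
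\[
S(a)\ge(a-t)^2-t^2,\qquad S(\star)\ge\eta_k+\sup_{\nu\in\cP}(-t\,\nu f)=\eta_k-t^2.
\]
Thus $t$ is the unique minimizer of $S$ on $\A$. Put $b\defeq1/(1-\alpha^2)$ and $\Lambda_k\defeq r_k\alpha^2b^2$, and define
\begin{align*}
v(k,\sigma,1,u,y)&\defeq H/2+by-\Lambda_kt^2,\\
v(k,\sigma,2,u,y)&\defeq H/2+by+\alpha b\max_{s\in I}(-us)-\alpha\Lambda_kt^2.
\end{align*}
This function is bounded and Lipschitz. Since $1+\alpha H=H$ and $1+\alpha^2b=b$, it satisfies \eqref{eq:bellman} in phase $2$. In phase $1$, the expression minimized in \eqref{eq:bellman} equals
\[
H/2+by+(1-\alpha^2)\Lambda_kS(a)-\alpha^2\Lambda_kt^2,
\]
and its minimum is $v(k,\sigma,1,u,y)$. Hence $v=\tilde J_\cP$. Every $\cP$-optimal policy therefore plays the same forecast $t=t_\cP(k,\sigma)$ in all states with label $(k,\sigma,1)$.

\emph{The regret.} Taking $\cP=\{\mu\}$ gives $J^*_\mu=H/2+by-\Lambda_k(\mu f)^2$ in phase $1$. By the same substitution, a policy that always plays $a$ at label $(k,\sigma,1)$ has value $H/2+by+\Lambda_kS(a)$ there, with $S$ computed for $\{\mu\}$. Its regret in these states is
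\begin{equation}\label{eq:reg}
\Lambda_k(a-\mu f_{k,\sigma})^2\ \text{ if }a\in[-1,1],\qquad\Lambda_k\eta_k\ \text{ if }a=\star.
\end{equation}
In phase $2$, the regret is $\alpha$ times as large. Since $\alpha b=\alpha H/(1+\alpha)\in[H/3,H/2]$, we have $r_kH^2/9\le\Lambda_k\le H/32$.

\emph{Parts (a) and (b).} By \eqref{eq:reg}, always playing $\star$ proves (a). For (b), play $\hat\mu^Nf_{k,\sigma}$ if $k^{m+1}\le\log_2N$, and play $\star$ otherwise. In the second case, the regret is at most $1/(32N)$. In the first case, the Cauchy--Schwarz inequality and $\sum_z\varphi_{k,z}^2\le1$ give
\[
\E\max_\sigma\big((\hat\mu^N-\mu)f_{k,\sigma}\big)^2\le k^m\sum_{z\in Z_k}\E\big((\hat\mu^N-\mu)\varphi_{k,z}\big)^2\le k^m/N.
\]
These bounds sum to at most $(\log_2N)/N$ over the $k$ with $k^{m+1}\le\log_2N$. The expected uniform regret is thus at most $H\log_2(2N)/(32N)$, which proves (b).

\emph{Part (c).} Let $k\defeq\lceil(8N)^{1/m}\rceil\le9N^{1/m}$, and fix $4N$ disjoint pairs of points of $Z_k$. A vector $\theta\in\{0,1\}^{4N}$ selects one point from each pair. Let $\mu_\theta$ be uniform on the selected points. With $d_H$ denoting Hamming distance,
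\[
\max_\sigma(\mu_\theta-\mu_{\theta'})f_{k,\sigma}=d_H(\theta,\theta')/(2N).
\]
Draw $\theta$ uniformly, and condition on the samples and the seed. The robust rule then has fixed forecasts $t(\sigma)$ at level $k$. Call $\theta'$ \emph{good} if $|t(\sigma)-\mu_{\theta'}f_{k,\sigma}|<1/8$ for all $\sigma$. Any two good vectors are at Hamming distance less than $N/2$.

At least $3N$ pairs contain no sample, and the corresponding coordinates of $\theta$ are conditionally independent and uniform. If a good vector exists, fix one and compare $\theta$ with it. By Hoeffding's inequality, $\theta$ is good with conditional probability at most
\[
\mathbb P\big[\operatorname{Bin}(3N,1/2)<N/2\big]\le e^{-2N/3}.
\]
If $\theta$ is not good, then \eqref{eq:reg} gives a state with regret at least
\[
\Lambda_k/64\ge r_kH^2/576\ge10^{-5}\min\{H,H^2N^{-1/m}\}.
\]
Averaging over $\theta$ yields a distribution $\mu_\theta$ as required.
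\end{proof}

\subsection{Proofs for Section \ref{sec:upper}}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Values and regrets written without a state are integrated against $\rho$. Let $\phi:\W\to Z$ be a Borel nearest-point map, put $\ell\defeq\log\frac{N+K}{N+1}$, and fix $\tau>0$. As $\nu$ ranges over the strictly positive elements of $\M(Z)$, the open sets $\{p:p(z)<e^\tau\nu(z)\ \forall z\}$ cover $\M(Z)$. By compactness, there are a finite set $\mathcal V\subseteq\M(Z)$ and a Borel map $p\mapsto[p]\in\mathcal V$ with $p\le e^\tau[p]$. Fix a $\{\nu\}$-optimal policy $\pi_\nu$ for each $\nu\in\mathcal V$, and let
\[
R^\tau\defeq R_N+H^2\sqrt{\ell/N'+2\tau}+2HL_Jr.
\]
Steps 1--3 show that, for every finitely supported prior on $\cD$, some $(N+N')$-sample rule with outputs in $\{\pi_\nu\}_{\nu\in\mathcal V}$ has Bayes regret at most $R^\tau$. Step 4 removes the prior.

\emph{Step 1: predictions change slowly.} Draw $\mu$ from the prior, and draw $w_1,w_2,\ldots$ independently from $\mu$. Let $p\defeq\mu\circ\phi^{-1}$ and $p_n\defeq\E[p\mid w_1,\ldots,w_n]$. Then $p_n$ is the conditional law of $\phi(w_{n+1})$. Let $e_n$ and $e_\infty$ be the expected Shannon entropies of $p_n$ and $p$. The martingale property gives
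\[
\E\KL(p_{n+j}\|p_n)=e_n-e_{n+j},\qquad\E\KL(p\|p_n)=e_n-e_\infty.
\]
In particular, $e_n$ is nonincreasing and $e_n\ge e_\infty$.

Let $N_z$ count the indices $i\le N$ with $\phi(w_i)=z$, and put $\tilde p(z)\defeq(N_z+1)/(N+K)$. We have $\E\KL(p\|\tilde p)=\E\KL(p\|p_N)+\E\KL(p_N\|\tilde p)$. For $p(z)>0$, the binomial formula gives $\E[1/(N_z+1)\mid\mu]\le1/((N+1)p(z))$. Hence, by Jensen's inequality,
\[
e_N-e_\infty\le\E\KL(p\|\tilde p)\le\log\E\sum_z\frac{p(z)^2}{\tilde p(z)}\le\ell.
\]
Now choose $n$ uniformly from $\{N,\ldots,N+N'-1\}$, independently of everything else. Telescoping gives, for every $j\ge0$,
\begin{equation}\label{eq:pin}
\E\KL(p_{n+j}\|p_n)=\frac1{N'}\sum_{i=0}^{j-1}(e_{N+i}-e_{N+N'+i})\le\frac{j\ell}{N'}.
\end{equation}
The rule outputs $\pi_\nu$ for $\nu\defeq[p_n]$.

\emph{Step 2: an auxiliary disturbance process.} Condition on $(n,w_1,\ldots,w_n)$. Let $P$ be the conditional law of $(w_{n+t})_{t\ge1}$, and fix versions of its successive conditional distributions. Define another law $Q$ on disturbance sequences as follows. Given the past, draw $z\sim\nu$. Then draw the next disturbance from its $P$-conditional distribution given that past and the event $\{\phi(w)=z\}$. If this event has conditional probability zero, use the disturbance $z$.

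Let $P_t$ and $Q_t$ be the laws of the first $t$ coordinates. The one-step relative entropy at coordinate $j+1$ is $\KL(p_{n+j}\|\nu)\le\KL(p_{n+j}\|p_n)+\tau$. The chain rule and \eqref{eq:pin} yield
\[
\E\KL(P_t\|Q_t)\le\frac{t(t-1)\ell}{2N'}+t\tau\le\frac{t^2}2\Big(\frac\ell{N'}+2\tau\Big).
\]
Put $\Xi\defeq\sum_{t\ge1}\alpha^{t-1}\sup_A|P_t(A)-Q_t(A)|$. By the inequalities of Pinsker and Jensen, and since $\sum_tt\alpha^{t-1}=H^2$,
\begin{equation}\label{eq:xi}
\E\,\Xi\le\tfrac12H^2\sqrt{\ell/N'+2\tau}.
\end{equation}
Write $J_P(\pi)$ and $J_Q(\pi)$ for the values of $\pi$ when the disturbance sequence has law $P$ or $Q$. After averaging over the initial state and the policy's randomization, the cost at stage $t$ is a $[0,1]$-valued function of the first $t$ disturbances. Therefore $|J_P(\pi)-J_Q(\pi)|\le\Xi$ for every policy $\pi$.

\emph{Step 3: comparison of policies.} The function $g(x,a,w)\defeq c(x,a,w)+\alpha J_\nu^*(F(x,a,w))$ is Lipschitz in $w$ with constant $L_c+\alpha L_JL_F=L_J$. Under $Q$, the image under $\phi$ of the next disturbance has conditional law $\nu$. So the conditional expectation of $g$ at stage $t$ is within $L_Jr$ of $\int g(x_t,a_t,\cdot)\,d\nu$. This integral is at least $J^*_\nu(x_t)$, with equality when $a_t=\pi_\nu(x_t)$. Multiplying by $\alpha^{t-1}$ and telescoping, we obtain
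\[
J_Q(\pi)\ge J^*_\nu-HL_Jr\ \text{ for every }\pi,\qquad J_Q(\pi_\nu)\le J^*_\nu+HL_Jr.
\]
Consequently, $J_P(\pi_\nu)\le J_P(\pi)+2\Xi+2HL_Jr$ for every $\pi$. Observe that $J_P(\pi)$ is the posterior expectation of $J_\mu(\pi)$. Let $\pi$ be the output of an arbitrary $N$-sample rule on $w_1,\ldots,w_N$. Take expectations, subtract $\E J^*_\mu$, and use \eqref{eq:xi}. Taking the infimum over that rule shows that the Bayes regret of $\pi_\nu$ is at most $R^\tau$.

\emph{Step 4: removal of the prior.} Let $\omega$ be a probability measure that dominates $\cD$. Let $\mathcal S$ be the set of Borel maps $s:\W^{N+N'}\to\M(\mathcal V)$, identified up to $\omega^{\otimes(N+N')}$-null sets. By the Banach--Alaoglu theorem, $\mathcal S$ is a weak$^*$ compact convex subset of $L^\infty(\omega^{\otimes(N+N')})^{\mathcal V}$. Each $s$ defines a robust rule with singleton ambiguity sets. Its expected regret under $\mu\in\cD$ is
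\[
\mathcal R_\mu(s)\defeq\sum_{\nu\in\mathcal V}\Reg_\mu(\pi_\nu)\int s_\nu\,d\mu^{\otimes(N+N')},
\]
which is affine and weak$^*$ continuous in $s$. By Steps 1--3 and the minimax theorem, any finitely many of the closed sets $\{s:\mathcal R_\mu(s)\le R^\tau\}$, $\mu\in\cD$, have a common point. By compactness, all of them do. Hence $\Rrob_{N+N'}\le R^\tau$, and we let $\tau\to0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:family} with $h\defeq\lfloor H\rfloor$. Since $H\ge2$, we have $h\ge H/2$ and $\alpha^h\ge(1-1/H)^H\ge1/4$. In particular, $\lambda\ge\varepsilon_N/128$. For a finite nonnegative measure $\zeta$ on $\Theta$, define
\[
V(\zeta)\defeq\min_{\vartheta\in\mathbb R^D}\int|\theta-\vartheta|^2\,\zeta(d\theta).
\]
This function is concave in $\zeta$. Draw $\theta$ uniformly from $\Theta$, and let $\hat\zeta$ be its posterior law given the $N$ samples and the seed. Lemma \ref{lem:family}(b) says that $\E V(\hat\zeta)\ge1/500$. In both parts, $\rho$ is the point mass at the state $x_1$ of Lemma \ref{lem:model}.

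\emph{Part (a).} Let $\cD\defeq\{\mu_\theta:\theta\in\Theta\}$, $T\defeq h$, $G\defeq-\Gamma$ and $\eta_0\defeq\min\{\eta/H,\lambda/1000\}$. For $\zeta\in\M(\Theta)$ with mean $\bar\theta_\zeta$, put $q_\zeta\defeq\int\mu_\theta^{\otimes h}\,\zeta(d\theta)$. By Lemma \ref{lem:family}(a), $G(q_\zeta,q_\zeta)=-\lambda|\bar\theta_\zeta|^2$, which is concave in $\zeta$. Hence
\[
\cC\defeq\big\{(q_\zeta,e):\zeta\in\M(\Theta),\ e\le-\lambda|\bar\theta_\zeta|^2\big\}
\]
satisfies the hypotheses of Lemma \ref{lem:model}. Take the resulting model, for which $\Lambda\ge H/160$.

Lemma \ref{lem:model}(a), applied to a point mass $\zeta$, gives $\mu_\theta^{\otimes h}f\ge-\lambda|\theta|^2$ for all $f\in\cF_0$. By Lemma \ref{lem:model}(b), playing $\star$ therefore has regret at most $\Lambda\eta_0\le\eta$ throughout $\cD$.

By Lemma \ref{lem:model}(c), a robust rule plays some $\hat f\in\cF_0$. Comparison with $\star$ shows that its regret is at least $\Lambda(\mu_\theta^{\otimes h}\hat f+\lambda|\theta|^2-\eta_0)$. Since $q_{\hat\zeta}\hat f\ge-\lambda|\bar\theta_{\hat\zeta}|^2$, the posterior expectation of this quantity is at least $\Lambda(\lambda V(\hat\zeta)-\eta_0)$. Thus $\Rrob_N\ge\Lambda\lambda/1000\ge c_0H\varepsilon_N$ for a universal $c_0>0$.

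\emph{Part (b).} Let $T\defeq4h$, and write $B\in\W^T$ as $(B_1,\ldots,B_4)$ with $B_i\in\W^h$. Define
\[
\Delta_{ij}(B,B')\defeq\Gamma(B_i,B_j)-\Gamma(B_i,B'_j)-\Gamma(B'_i,B_j)+\Gamma(B'_i,B'_j),\qquad G\defeq\Delta_{12}\Delta_{34}/16.
\]
Then $|G|\le1$. For all $\mu,\mu'\in\M(\W)$, independence of the sub-blocks gives
\[
G(\mu^{\otimes T},\mu'^{\otimes T})=\tfrac1{16}\,\Gamma\big(\mu^{\otimes h}-\mu'^{\otimes h},\ \mu^{\otimes h}-\mu'^{\otimes h}\big)^2.
\]
This is nonnegative, it vanishes when $\mu=\mu'$, and it equals $\lambda^2|\theta-\theta'|^4/16$ at $(\mu_\theta,\mu_{\theta'})$.

Let $\zeta$ and $\zeta'$ be nonnegative measures on $\Theta$ and $\M(\W)$ whose masses sum to one, and put
\[
q_{\zeta,\zeta'}\defeq\int\mu_\theta^{\otimes T}\,\zeta(d\theta)+\int\mu^{\otimes T}\,\zeta'(d\mu).
\]
Since $\iint|\theta-\theta'|^2\,d\zeta\,d\zeta=2\zeta(\Theta)V(\zeta)$, the Cauchy--Schwarz inequality gives $\iint|\theta-\theta'|^4\,d\zeta\,d\zeta\ge4V(\zeta)^2$. Set $s\defeq\kappa/2000$. Dropping the nonnegative terms that involve $\zeta'$, we get
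\[
G(q_{\zeta,\zeta'},q_{\zeta,\zeta'})\ge\lambda^2V(\zeta)^2/4\ge\lambda^2\big(sV(\zeta)-s^2\big).
\]
The last expression is concave in $(\zeta,\zeta')$. So the set $\cC$ of all pairs $(q_{\zeta,\zeta'},e)$ with $e\le\lambda^2(sV(\zeta)-s^2)$ satisfies the hypotheses of Lemma \ref{lem:model}. Apply that lemma with $\eta_0\defeq\lambda^2s^2$. Now $\Lambda\ge4^{-8}H/10$.

Taking $\zeta=0$ and $\zeta'$ a point mass shows that $\mu^{\otimes T}f\ge-\lambda^2s^2$ for all $\mu\in\M(\W)$ and $f\in\cF_0$. Playing $\star$ has value $5\Lambda+\Lambda\eta_0$ for every $\mu$, so $R_0\le2\Lambda\lambda^2s^2$.

A robust rule plays some $\hat f\in\cF_0$. Taking $\zeta=\hat\zeta$ and $\zeta'=0$, and comparing with $\star$, we see that its Bayes regret is at least
\[
\Lambda\lambda^2\big(s\,\E V(\hat\zeta)-2s^2\big)\ge\Lambda\lambda^2s/1000.
\]
Let $\delta$ be the right-hand side. Then $\Rrob_N\ge\delta$ and $R_0\le2000s\delta=\kappa\delta$. Finally, $\delta\ge c_0\kappa H\varepsilon_N^2$ after decreasing the universal constant $c_0$.
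\end{proof}

\section{Proofs for Section \ref{sec:tools}}\label{app:tools}
\begin{proof}[Proof of Lemma \ref{lem:model}]
Let $\cF$ be the compact convex set of functions $f:\B\to[-5,5]$ such that $qf\ge e$ for all $(q,e)\in\cC$. We first show that $\cF$ is nonempty and that
\begin{equation}\label{eq:tangent}
\min_{f\in\cF}q_0f\le G(q_0,q_0)\quad\forall q_0\in\M(\B).
\end{equation}
For $(q,e)\in\cC$, we have $e\le G(q,q)\le G(q_0,q_0)+2\|q-q_0\|_1$. Hence
\[
\sup_{(q,e)\in\cC}\ \min_{\|g\|_\infty\le2}\big(e-(q-q_0)g\big)\le G(q_0,q_0).
\]
By the minimax theorem, a single $g$ with $\|g\|_\infty\le2$ satisfies $e\le G(q_0,q_0)+(q-q_0)g$ on all of $\cC$. The function $f\defeq G(q_0,q_0)+g-q_0g$ then belongs to $\cF$, and $q_0f=G(q_0,q_0)$. This proves \eqref{eq:tangent}.

Let $\cF_0\subseteq\cF$ be a finite $\eta_0/2$-net of $\cF$ in the supremum norm. Part (a) holds by definition. The states of the model are $x_1$ and the tuples $(a,w_1,\ldots,w_t)$ with $a\in\cF_0\cup\{\star\}$ and $1\le t\le2T$. From $x_1$, action $a$ and disturbance $w$ lead to $(a,w)$. Afterwards, actions have no effect, and each disturbance is appended to the tuple until $t=2T$. The state $(a,B,B')$ with $B,B'\in\B$ is absorbing, and its cost per stage is $(5+g_a(B,B'))/10$, where
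\[
g_f(B,B')\defeq f(B),\qquad g_\star(B,B')\defeq G(B,B')+\eta_0.
\]
All other costs are zero. The absorbing state is reached at stage $2T+1$, which gives (b).

For (c), we may replace $\cP$ by its closed convex hull, since this does not change the suprema in \eqref{eq:bellman}. By backward induction, the expression minimized in \eqref{eq:bellman} at $x_1$ is $5\Lambda+\Lambda S(a)$. Here $S(a)$ is the largest expectation of $g_a$ over the laws on $\W^{2T}$ whose successive conditional distributions lie in $\cP$.

Let $\cQ\subseteq\M(\B)$ be the corresponding set of laws for $T$ stages. Thus $q\in\cQ$ if and only if, for each prefix $v$ of length less than $T$, the vector of prefix probabilities $(q(vw))_{w\in\W}$ lies in the closed convex cone $\{t\nu:t\ge0,\ \nu\in\cP\}$. So $\cQ$ is nonempty, compact and convex. We have $S(f)=\max_{q\in\cQ}qf$. The adversary may also use $q\otimes q$ for any $q\in\cQ$, so $S(\star)\ge\eta_0+\max_{q\in\cQ}G(q,q)$. The minimax theorem and \eqref{eq:tangent} now give
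\[
\min_{f\in\cF_0}S(f)\le\frac{\eta_0}2+\min_{f\in\cF}\max_{q\in\cQ}qf=\frac{\eta_0}2+\max_{q\in\cQ}\min_{f\in\cF}qf\le\frac{\eta_0}2+\max_{q\in\cQ}G(q,q)<S(\star).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:family}]
Write $[j]\defeq\{1,\ldots,j\}$. The construction uses positive integers $n_1\le h^2$ and $L$, and a power of two $n_2\ge1$, which are chosen at the end. Put
\[
D\defeq n_1L^2n_2,\qquad\beta\defeq\min\big\{1,\ hLn_2\sqrt{n_1}/N\big\}^{1/2}.
\]

\emph{The parameter set.} Let $U$ be the normalized Sylvester--Hadamard matrix of order $n_2$. It is symmetric, its entries are $\pm n_2^{-1/2}$, and $U^2$ is the identity. Define
\[
\Theta_0\defeq\{v\in\mathbb R^{n_2}:\|v\|_\infty\le1,\ \|Uv\|_\infty\le1\}.
\]
Let $\Theta$ consist of the arrays $\theta=(\theta_{gab})$, indexed by $g\in[n_1]$ and $a,b\in[L]$, with every $\theta_{gab}\in\Theta_0$. The map $v\mapsto(v,Uv)$ multiplies lengths by $\sqrt2$, and it carries $\Theta_0$ onto an $n_2$-dimensional central section of $[-1,1]^{2n_2}$. By Vaaler's theorem, $\operatorname{vol}(\Theta_0)\ge2^{n_2/2}$. Hence $\operatorname{vol}(\Theta)\ge2^{D/2}$.

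\emph{The distributions.} With probability $1-\sqrt{n_1}/h$, a sample from $\mu_\theta$ is a blank symbol. Otherwise it is a tuple $(g,a,i,s,t)$, where $(g,a,i)$ is uniform on $[n_1]\times[L]\times[n_2]$ and $s,t\in\{\pm1\}^L$. Given $(g,a,i)$, the $2L$ signs are independent, with
\[
\E s_b=\beta\,\theta_{gab}(i),\qquad\E t_b=\beta\,(U\theta_{gba})(i)\qquad\text{for }b\in[L].
\]
We call $g$ the \emph{group} of the sample. Thus $s$ describes row $a$ of that group, and $t$ describes the Hadamard transform of column $a$. The construction uses $1+n_1n_2L4^L$ symbols. Any remaining points of $\W$ have probability zero and are treated as blanks.

\emph{Part (a).} Given two blocks in $\W^h$, a \emph{collision} is a pair of positions, one in each block, that hold nonblank samples of the same group. If there is no collision, set $\Gamma\defeq0$. Otherwise, take the lexicographically first such pair of positions. Let $(g,a,i,s,t)$ and $(g,a',i',s',t')$ be the two samples, and set
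\[
\Gamma\defeq\sqrt{n_2}\,U_{ii'}\,s_{a'}\,t'_a\in\{\pm1\}.
\]
Draw the blocks independently from $\mu_\theta^{\otimes h}$ and $\mu_{\theta'}^{\otimes h}$. Each group has probability $p_0\defeq1/(h\sqrt{n_1})$ per sample. The number $X$ of collisions therefore has a law that does not depend on $\theta$ or $\theta'$, and
\[
\E X=h^2n_1p_0^2=1,\qquad\E X^2\le\E X+2h^3n_1p_0^3+(\E X)^2\le4.
\]
Hence $p_1\defeq\mathbb P[X>0]\ge(\E X)^2/\E X^2\ge1/4$.

The selected positions depend only on the pattern of groups and blanks. Given $X>0$, the selected group is uniform by symmetry, and $a,a',i,i'$ are uniform and independent of each other and of the group. Given also $(g,a,a')$, the expectation of $\Gamma$ is
\[
\frac{\beta^2\sqrt{n_2}}{n_2^2}\sum_{i,i'}\theta_{gaa'}(i)\,U_{ii'}\,(U\theta'_{gaa'})(i')=\frac{\beta^2}{n_2^{3/2}}\sum_i\theta_{gaa'}(i)\,\theta'_{gaa'}(i).
\]
Averaging over $(g,a,a')$ proves (a) with
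\begin{equation}\label{eq:lambda}
\lambda\defeq p_1\beta^2/\sqrt{n_2}\ \ge\ \tfrac14\min\big\{n_2^{-1/2},\ hL\sqrt{n_1n_2}/N\big\}.
\end{equation}
Clearly $\lambda\le1$.

\emph{Part (b).} A sign with mean $x$ has relative entropy at most $x^2$ with respect to a uniform sign. Hence $\KL(\mu_\theta\|\mu_0)\le2L\beta^2\sqrt{n_1}/h\le2D/N$. The mutual information between $\theta$ and the $N$ samples is at most $N\,\E\KL(\mu_\theta\|\mu_0)\le2D$. The conditional differential entropy of $\theta$ given the samples is therefore at least $\frac D2\log2-2D$.

Let $v_0$ be the mean squared error in (b). Gaussian vectors maximize entropy for a given second moment, so the same conditional entropy is at most $\frac D2\log(2\pi e\,v_0)$. Thus $v_0\ge e^{-5}/\pi>1/500$.

\emph{Choice of parameters.} Given an integer $n\ge1$, let $n_1\defeq\min\{h^2,n\}$, and let $n_2$ be the largest power of two not exceeding $n/n_1$. Then $n/2\le n_1n_2\le n$ and $n_2\le\max\{1,n/h^2\}$. At most $1+nL4^L$ symbols are used, and \eqref{eq:lambda} gives
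\[
4\lambda\ge\min\big\{1,\ h/\sqrt n,\ hL\sqrt{n/2}/N\big\}.
\]

If $K\le32N$, take $L\defeq1$ and $n\defeq\lfloor(K-1)/4\rfloor\in[K/8,K/4]$. Then at most $K$ symbols are used, and $4\lambda\ge\min\{1,h\sqrt K/(16N)\}$. The required bound on $\lambda$ follows from $\log(1+K/N)\le K/N$.

If $K>32N$, put $x\defeq K/N$, $L\defeq\min\{N,\lfloor\log_4(x/2)\rfloor\}$ and $n\defeq\lfloor N/L\rfloor\in[N/(2L),N/L]$. Then $1+nL4^L\le1+K/2\le K$ and $4\lambda\ge\frac12\min\{1,h\sqrt{L/N}\}$. If $L=N$, this gives $\lambda\ge1/8$. Otherwise, since $x/8\ge(2x)^{1/3}$ for $x\ge32$,
\[
L\ge\log_4(x/8)\ge\tfrac13\log_4(2x)\ge\tfrac15\log(1+x).
\]
The required bound on $\lambda$ follows in both cases.
\end{proof}

\end{document}
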